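\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsthm,amsmath,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\dO}{\partial\Omega}
\newcommand{\Ocv}{\Omega^{\mathrm{cv}}}
\newcommand{\di}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\one}{\mathbf 1}
\newcommand{\LC}{\mathbin{\llcorner}}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}

\title{Curved wires and boundary coatings in Free Material Design,\\ and the traces of planar least gradient functions}
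\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimal heat conductors for sources in the completion of the balanced measures in the Kantorovich norm. Every measure whose tangent space is nontrivial almost everywhere is the mass distribution of such a conductor. We prove a sharp inequality which bounds the curvature of the heat flow lines, wherever the domain is locally convex, by the rate of approximation of the source by measures. For strictly convex planar domains we characterize the boundary fluxes $\partial_\tau f$, $f\in L^1$, which admit an optimal conductor with no mass on the boundary. This determines the trace space of least gradient functions on these domains. If the boundary is a $C^2$ curve of positive curvature, that space contains $W^{s,r}$ if and only if $sr\ge 2/3$.
\end{abstract}

\section{Introduction}

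\subsection{Background and an informal statement of results}

The scalar Free Material Design problem asks how to distribute a given amount of anisotropic conducting material so that the thermal compliance is smallest. Lewi\'nski, Rybka and Zatorska-Goldstein \cite{LRZ}, building on \cite{BB} and \cite{BCJ}, solved it for every source $Q$ in $\cM_{0,1}$, the completion of the balanced measures in the Kantorovich norm; see also \cite{BL}. The optimal conductivity is a rank one tensor measure, aligned with a heat flux of least mass. It may be carried by wires and sheets, and \cite{LRZ} asks whether it fits the theory of multijunction measures of \cite{RZ}.

If $Q$ is a measure and the domain is convex, optimal transport shows that heat flows along straight segments. This argument needs a transport plan. It does not apply to general elements of $\cM_{0,1}$, such as infinite sums of dipoles or tangential derivatives of integrable boundary data. We ask which structures are optimal for such sources, and we give three answers.

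First, with no further assumption on $Q$, the mass distribution is subject only to the obvious restriction: its tangent space must be nontrivial almost everywhere (Theorem \ref{th:all}).

Secondly, curvature of the conductor requires a definite amount of roughness of the source. Theorem \ref{th:curv} expresses this by an inequality with the best constant. It holds in every dimension, on the part of the domain which is locally convex. The critical regularity is that of divergences of fields with $2/3$ of a derivative in $L^1$. For sources in this class, a smooth uniformly convex body is never given a \emph{coating}, that is, no material is placed on its boundary.

Thirdly, for strictly convex planar domains we find exactly which boundary fluxes can be conducted optimally without a coating (Theorem \ref{th:trace}). The equivalence behind Brothers' benchmark in \cite{LRZ}, see \cite{GRS,DS}, turns this into the question of which $f\in L^1(\dO)$ make the least gradient problem
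\begin{equation}\label{LG}
\min\{|Dv|(\Omega):\ v\in BV(\Omega),\ v \text{ has trace } f\}
\end{equation}
solvable. It is solvable for continuous data \cite{SWZ}, for data of bounded variation \cite{G1}, and for data which are continuous almost everywhere \cite{G2}. Meyer \cite{Me} treats, in all dimensions and under a mean convexity condition, data in $BV$ and in $W^{s,r}$ with $sr\ge2$. On the other hand, Spradlin and Tamasan \cite{ST} found a Cantor set on the circle whose characteristic function admits no solution. Kline \cite{Kl} showed that solvability is neither a linear nor a local property of $f$, and G\'orny \cite{G3} showed that it depends on the norm used to measure $Dv$. We refer to \cite{GM} for a survey. As far as we know, no necessary and sufficient condition has been available, even for the disc.

Our condition involves only the level sets of $f$ and lengths of chords. We also settle the question in the fractional Sobolev scale for $C^2$ planar domains with positive curvature, where the threshold is $sr=2/3$ (Theorem \ref{th:sob}). The counterexample below the threshold is of the type introduced in \cite{ST}; the new part is the positive result. For $N\ge3$ we obtain only the sufficient condition for the absence of a coating which follows from Theorem \ref{th:curv}.

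\subsection{Statement of the problem and the results}

Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz domain and let
$$X=\{u\in C^1(\R^N):\ |\nabla u|\le1\text{ on }\oO\}.$$
The Kantorovich norm of a linear functional $Q$ on $C^1(\R^N)$ is $\|Q\|_1=\sup_{u\in X}\lb Q,u\rb$. If it is finite, the Hahn--Banach theorem gives
\begin{equation}\label{beck}
\|Q\|_1=\min\{\|p\|:\ p\text{ is a vector measure on }\oO,\ -\di p=Q\},
\end{equation}
where $\|p\|=|p|(\oO)$. We call the minimizers \emph{optimal fluxes}. We write $\cM_0$ for the signed measures on $\oO$ of total mass zero, and $\cM_{0,1}$ for the closure of $\cM_0$ in this norm.

Given $Q\in\cM_{0,1}$ and $\Lambda_0>0$, an \emph{optimal conductor} is a minimizer of the compliance
$$
J(C)=\sup_{u\in C^1(\R^N)}\big(2\lb Q,u\rb-\lb C,\nabla u\otimes\nabla u\rb\big)
$$
among measures $C$ on $\oO$ with values in nonnegative symmetric matrices and $\tr C(\oO)\le\Lambda_0$. For $Q\ne0$ the optimal conductors are exactly the measures
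\begin{equation}\label{Chat}
\hat C=\frac{\Lambda_0}{\|Q\|_1}\,\xi\otimes\xi\,|p|,\qquad\text{where } p=\xi|p|\text{ is an optimal flux},
\end{equation}
see Proposition \ref{p:cond}. We may therefore state our results in terms of fluxes.

We measure the roughness of a source by
$$
e_Q(M)=\inf\{\|Q-\nu\|_1:\ \nu\in\cM_0,\ \nu^+(\oO)\le M\},\qquad
\Theta(Q)=\liminf_{M\to\infty}M^2e_Q(M).
$$
Thus $Q\in\cM_{0,1}$ means precisely that $e_Q(M)\to0$.

Next we define the curvature of an arbitrary vector measure $p=\xi|p|$. For $n\in C^1(\R^N;\R^N)$ with $|n|\le1$ put
$$
k_n=|\xi\cdot(Dn)\xi|\,\one_{\{n\cdot\xi=0\}} .
$$
Let $\kappa_p$ be the $|p|$-essential supremum of this family, that is, the smallest function which dominates each $k_n$ almost everywhere. It is the supremum of a countable subfamily. Differentiating the relation $n\cdot\xi=0$ in the direction $\xi$, one sees that $\kappa_p$ is the usual curvature if $p$ runs along a $C^2$ wire. It is the curvature of the flow lines if $p$ is a nonvanishing $C^1$ field.

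Let $\Ocv$ be the set of points of $\oO$ which are centres of a ball whose intersection with $\oO$ is convex. It contains $\Omega$, and it equals $\oO$ if $\Omega$ is convex. Theorem \ref{th:curv} states that every optimal flux satisfies
\begin{equation}\label{main}
\Big(\int_{\Ocv}\kappa_p^{2/3}\,d|p|\Big)^{3}\le 48\,\Theta(Q).
\end{equation}

To prove it, we correct $p$ by a small flux so that its divergence becomes a measure, and we split the result into curves by Smirnov's theorem. Optimality forces these curves to be almost straight. What remains is a nonsmooth version of the classical fact that a polygon with $M$ sides, inscribed in a convex curve, loses asymptotically at least $(\int\kappa^{2/3})^3/(24M^2)$ in length \cite{MV}.

Finally, let $\Omega\subset\R^2$ be strictly convex and let $F\subset\dO$ be a compact set of positive length. Its \emph{gaps} are the components $(a,b)$ of $\dO\setminus F$, oriented counterclockwise. We call $F$ \emph{stable} if every finite family of gaps $(a_1,b_1),\dots,(a_m,b_m)$, listed in cyclic order, satisfies
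\begin{equation}\label{stable}
\sum_{i=1}^m|a_i-b_i|\le\sum_{i=1}^m|b_i-a_{i+1}|,\qquad a_{m+1}=a_1 .
\end{equation}
Theorem \ref{th:trace} states that \eqref{LG} is solvable if and only if all the sets $\{f>t\}$ and $\{f<t\}$ are countable unions of stable sets, up to null sets.

Section \ref{s:aux} collects known tools. Section \ref{s:main} contains the theorems and their proofs. The examples in Section \ref{s:ex} show that the constant $48$ and the exponent $2/3$ are optimal.

\subsubsection*{Notation}
\begin{itemize}
\item $\Lip_1(\oO)$ is the closure of $X$ in $C(\oO)$. Each $Q\in\cM_{0,1}$ is a uniform limit of measures on $X$, so it extends continuously to $\Lip_1(\oO)$.
\item $d_\Omega(x,y)=\|\delta_x-\delta_y\|_1$ is the geodesic distance. We use only that it lies between $|x-y|$ and the length of any curve joining $x$ to $y$ in $\oO$.
\item Curves $\gamma:[0,L]\to\oO$ are parametrized by arc length. The \emph{deficit} of $\gamma$ is $D(\gamma)=L-d_\Omega(\gamma(0),\gamma(L))$.
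\item $|A|$ is the length of a subset of $\R$ or of a curve.
\item $v^\partial$ is the trace of $v\in BV(\Omega)$. For $E\subset\Omega$, $P(E)$ is the perimeter of $E$ in $\Omega$, and $E^\partial\subset\dO$ is defined by $\one_{E^\partial}=(\one_E)^\partial$.
\end{itemize}

\section{Auxiliary results}\label{s:aux}

\subsection{Optimal conductors and tangent measures}

\begin{proposition}[cf.\ \cite{LRZ}]\label{p:cond}
Let $0\ne Q\in\cM_{0,1}$. The least compliance is $\|Q\|_1^2/\Lambda_0$, and the optimal conductors are exactly the measures \eqref{Chat}.
\end{proposition}

\begin{proof}
The value of the minimum and the optimality of \eqref{Chat} are Proposition 3.1 and Theorem 3.1 of \cite{LRZ}. We add the converse. Let $C=Am$ be optimal, where $m=\tr C$ and $\tr A=1$. By the Riesz theorem there is $w\in L^2(m;\R^N)$ with $\int|w|^2dm\le J(C)$ such that $p=A^{1/2}w\,m$ satisfies $-\di p=Q$. Then
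$$
\|Q\|_1\le\|p\|\le\int|w|\,dm\le(\Lambda_0J(C))^{1/2}=\|Q\|_1 .
$$
Hence $p$ is optimal, $|w|=\|Q\|_1/\Lambda_0$, and $|A^{1/2}w|=|w|$. Since $\tr A=1$, the last equality forces $A=\xi\otimes\xi$ with $\xi=w/|w|$.
\end{proof}

\begin{proposition}[\cite{BCJ}, see also Section 2.2 of \cite{LRZ}]\label{p:bcj}
Let $\mu$ be a finite positive measure on $\oO$. There is a measurable field of subspaces $T_\mu(x)\subset\R^N$, with orthogonal projections $P_\mu(x)$, with the following properties.
\begin{enumerate}
\item For $\sigma\in L^1(\mu;\R^N)$ we have $-\di(\sigma\mu)\in\cM_{0,1}$ if and only if $\sigma\in T_\mu$ $\mu$-a.e.
\item The map $u\mapsto P_\mu\nabla u$ extends from $X$ to a map $\nabla_\mu$ on $\Lip_1(\oO)$, continuous from the uniform topology to the weak$^*$ topology of $L^\infty(\mu)$.
\item If $\sigma\in T_\mu$ $\mu$-a.e.\ and $u\in\Lip_1(\oO)$, then $\lb-\di(\sigma\mu),u\rb=\int\sigma\cdot\nabla_\mu u\,d\mu$.
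\end{enumerate}
\end{proposition}

In particular $|\nabla_\mu u|\le1$. If $\mu\ll m$, then the first property gives $T_m=T_\mu$ $\mu$-a.e., and the third gives $\nabla_mu=\nabla_\mu u$ $\mu$-a.e.

\subsection{Decomposition into curves}

\begin{proposition}[Smirnov \cite{Sm}]\label{p:sm}
Let $\tilde q$ be a vector measure on $\oO$ with $-\di\tilde q=\nu\in\cM_0$. Then $\tilde q=q+q_0$, where $\di q_0=0$ and $\|\tilde q\|=\|q\|+\|q_0\|$. Moreover, there is a measure $\eta$ of total mass $\nu^+(\oO)$ on simple curves in $\oO$ such that
\begin{equation}\label{dec}
q=\int\dot\gamma\,\cH^1\LC\gamma\ d\eta(\gamma),\qquad |q|=\int\cH^1\LC\gamma\ d\eta(\gamma).
\end{equation}
\end{proposition}

There is no cancellation in \eqref{dec}. Hence, if $q=\zeta|q|$, then $\dot\gamma=\zeta(\gamma)$ a.e.\ along $\eta$-a.e.\ curve.

\subsection{Planar fluxes and the least gradient problem}

Let $\Omega\subset\R^2$ be convex, with counterclockwise unit tangent $\tau$. For $f\in L^1(\dO)$ and $v\in BV(\Omega)$ set
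$$
\lb Q_f,u\rb=\int_{\dO}f\,\partial_\tau u\,d\cH^1,\qquad
\cJ_f(v)=|Dv|(\Omega)+\int_{\dO}|f-v^\partial|\,d\cH^1 .
$$
Thus $Q_f=-\partial_\tau f$. It belongs to $\cM_{0,1}$, because $\|Q_f\|_1\le\|f\|_{L^1}$ and $Q_f$ is a measure when $f$ is Lipschitz. For sets we write $\cJ_A(E)=P(E)+|A\triangle E^\partial|$. We have $\{v>t\}^\partial=\{v^\partial>t\}$ for a.e.\ $t$, and the coarea formula gives
\begin{equation}\label{coarea}
\cJ_f(v)=\int_\R\cJ_{\{f>t\}}(\{v>t\})\,dt .
\end{equation}
We shall also use the standard inequality
\begin{equation}\label{submod}
P(E\cap K)+P(E\cup K)\le P(E)+P(K).
\end{equation}

\begin{proposition}[cf.\ \cite{GRS,DS,GM}]\label{p:plane}
Let $\Omega\subset\R^2$ be convex and $f\in L^1(\dO)$.
\begin{enumerate}
\item The fluxes $p$ with $-\di p=Q_f$ correspond bijectively to the functions $v\in BV(\Omega)$, with $\|p\|=\cJ_f(v)$ and $|p|\LC\dO=|f-v^\partial|\,\cH^1\LC\dO$.
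\item The solutions of \eqref{LG} are the minimizers of $\cJ_f$ which have trace $f$.
\item Let $v$ minimize $\cJ_f$. There is $u\in\Lip_1(\oO)$ such that, for a.e.\ $t$, the set $\{v>t\}$ minimizes $\cJ_{\{f>t\}}$ and the minimum equals $\int_{\{f>t\}}\partial_\tau u\,d\cH^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. The measure $p-f\tau\cH^1\LC\dO$ is divergence free and supported in $\oO$. So it is the rotated gradient of a $BV$ function $v$ which vanishes outside $\oO$. With $R$ the rotation by $\pi/2$, this reads $p=R\,Dv\LC\Omega+(f-v^\partial)\tau\cH^1\LC\dO$.

2. The infimum in \eqref{LG} equals $\min\cJ_f$, because every $g\in L^1(\dO)$ is the trace of some $w\in W^{1,1}(\Omega)$ with $\int|\nabla w|\le\|g\|_{L^1}+\varepsilon$, see \cite{An}.

3. By the Arzel\`a--Ascoli theorem there is $u\in\Lip_1(\oO)$ with $\lb Q_f,u\rb=\|Q_f\|_1=\cJ_f(v)$. By part 1 and \eqref{beck}, $\int_A\partial_\tau u\le\min\cJ_A$ for every $A$. Since $\int_{\dO}\partial_\tau u=0$, we have $\lb Q_f,u\rb=\int_\R\int_{\{f>t\}}\partial_\tau u\,d\cH^1dt$. Comparison with \eqref{coarea} finishes the proof.
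\end{proof}

By part 1 and the weak$^*$ compactness of the set of optimal fluxes, the minimizers of $\cJ_f$ form a nonempty compact subset of $L^1(\Omega)$.

\section{Main results}\label{s:main}

\subsection{The curvature inequality}

We first show that an optimal flux is close to a superposition of almost straight curves.

\begin{proposition}\label{p:straight}
Let $p$ be an optimal flux for $Q\in\cM_{0,1}$. Let $\nu\in\cM_0$ satisfy $\nu^+(\oO)\le M$, and put $e=\|Q-\nu\|_1$. Then there are $q$ and $\eta$ as in \eqref{dec} such that $\eta$ has mass at most $M$ and
\begin{equation}\label{straight}
\|p-q\|\le3e,\qquad\int D(\gamma)\,d\eta\le2e .
\end{equation}
\end{proposition}

\begin{proof}
Let $z$ be an optimal flux for $Q-\nu$, and apply Proposition \ref{p:sm} to $p-z=q+q_0$. Since $\nu=\int(\delta_{\gamma(L)}-\delta_{\gamma(0)})\,d\eta$, we have
$$
\int d_\Omega(\gamma(0),\gamma(L))\,d\eta\ge\|\nu\|_1\ge\|Q\|_1-e .
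$$
On the other hand, $\|q_0\|+\int L(\gamma)\,d\eta=\|p-z\|\le\|Q\|_1+e$. Subtraction gives $\|q_0\|+\int D\,d\eta\le2e$. Finally, $p-q=z+q_0$.
\end{proof}

\begin{theorem}\label{th:curv}
Let $\Omega\subset\R^N$ be a bounded connected Lipschitz domain and let $Q\in\cM_{0,1}$. Every optimal flux $p$ satisfies
$$
\Big(\int_{\Ocv}\kappa_p^{2/3}\,d|p|\Big)^{3}\le48\,\liminf_{M\to\infty}M^2e_Q(M).
$$
The constant $48$ is optimal in every such domain.
\end{theorem}

\begin{proof}
The optimality of the constant is shown in Example \ref{ex:wire}. To prove the inequality we may assume $\Theta(Q)<\infty$.

\emph{Step 1. Reduction to compact sets.} We have $\kappa_p=\sup_jk_{n_j}$ for a sequence of fields $n_j$. By monotone convergence, Lusin's theorem and inner regularity, it suffices to prove
\begin{equation}\label{goal}
I:=\int_Bk^{2/3}\,d|p|\le(48\,\Theta(Q))^{1/3}
\end{equation}
in the following situation. The set $B$ is the union of disjoint compact sets $B_1,\dots,B_m\subset\Ocv$. The unit field $\xi$ is continuous on $B$. At every point of $B_j$ we have $n_j\cdot\xi=0$ and $k=|\xi\cdot(Dn_j)\xi|>0$. In particular $k$ is bounded above and away from zero on $B$.

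Fix $\delta\in(0,1)$. By compactness there is $\rho\in(0,1)$ with these properties:
\begin{enumerate}
\item[(a)] the sets $B_j$ are more than $\rho$ apart, and $\{y\in\oO:|y-x|\le\rho\}$ is convex for every $x\in B$;
\item[(b)] if $x\in B_j$, $|y-x|\le\rho$, and $\theta,\theta'$ lie within $3\rho$ of $\xi(x)$, then
$$|\theta\cdot Dn_j(y)\theta'-\xi(x)\cdot Dn_j(x)\xi(x)|\le\delta k(x).$$
\end{enumerate}
Below, $c_1,c_2,\dots$ depend only on $Q$, $B$, $k$, the fields $n_j$, $\delta$ and $\rho$.

\emph{Step 2. One short curve.} Let $\gamma$ be a curve in $\oO$ of length $L\le\rho$, let $0<\omega\le\rho$, and set
$$
G=G(\gamma)=\{t:\ \gamma(t)\in B,\ |\dot\gamma(t)-\xi(\gamma(t))|\le\omega\}.
$$
We claim that
\begin{equation}\label{one}
\int_Gk(\gamma)^{2/3}dt\le(1-\delta)^{-2/3}\big(24D(\gamma)\big)^{1/3}+c_1\big(\omega+D(\gamma)\big).
\end{equation}
We may assume that $\gamma$ meets $B$. By (a) it meets exactly one $B_j$, and the geodesic distance between its ends is Euclidean. Let $\theta$ be a unit vector with $\gamma(L)-\gamma(0)=|\gamma(L)-\gamma(0)|\,\theta$. Then
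$$
D:=D(\gamma)=\frac12\int_0^L|\dot\gamma-\theta|^2dt .
$$
Hence the set $Z=\{t:|\dot\gamma-\theta|>\rho\}$ has measure at most $2D/\rho^2$, and its contribution to \eqref{one} is covered by the last term.

Take any $t_0\in G\setminus Z$, and put $x=\gamma(t_0)$ and $a=(1-\delta)k(x)$. Then $|\theta-\xi(x)|\le2\rho$, and $|\dot\gamma-\xi(x)|\le3\rho$ outside $Z$. Consider
$$
h(t)=\theta\cdot n_j(\gamma(t)),\qquad \dot h=\theta\cdot Dn_j(\gamma)\dot\gamma .
$$
By (b), outside $Z$ the derivative $\dot h$ has a fixed sign and modulus at least $a$. On $Z$ it is bounded. Therefore
$$
|h(t)-h(t')|\ge a|t-t'|-c_2D\qquad\text{for all }t,t'\in[0,L].
$$
For $t\in G$ we have $h=(\theta-\xi(\gamma))\cdot n_j(\gamma)$, so $|h|\le|\dot\gamma-\theta|+\omega$. It follows that for every $\lambda>0$
$$
|\{t\in G:\ |\dot\gamma-\theta|\le\lambda\}|\le\frac{2\lambda}a+b,\qquad b:=\frac{2\omega+c_2D}a .
$$
The layer cake formula now gives
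$$
2D\ge\int_G|\dot\gamma-\theta|^2dt\ge\int_0^\infty2\lambda\Big(|G|-b-\frac{2\lambda}a\Big)_+d\lambda=\frac{a^2}{12}\,(|G|-b)_+^3 .
$$
Hence
$$
k(\gamma(t_0))^{2/3}\,|G|\le(1-\delta)^{-2/3}(24D)^{1/3}+c_3(\omega+D).
$$
This holds for every $t_0\in G\setminus Z$, and \eqref{one} follows.

\emph{Step 3. Summation.} Choose a sequence $M\to\infty$ and measures $\nu\in\cM_0$ with $\nu^+(\oO)\le M$ such that $e=\|Q-\nu\|_1$ satisfies $M^2e\to\Theta(Q)$. Put $\omega=M^{-3/2}$, and take $q=\zeta|q|$ and $\eta$ from Proposition \ref{p:straight}.

Cut each curve of length $L$ into $\lceil L/\rho\rceil$ equal pieces. This preserves \eqref{dec}, and by the triangle inequality it does not increase the total deficit. So we may assume that all curves have length at most $\rho$, while the mass of $\eta$ is at most $M+\|q\|/\rho\le M+c_4$.

On $B$ we have $q-\xi|q|=(q-p)+\xi(|p|-|q|)$. Hence $\int_B|\zeta-\xi|\,d|q|\le6e$, and
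$$
|q|(\{x\in B:|\zeta-\xi|>\omega\})\le6e/\omega .
$$
We combine this with \eqref{dec}, \eqref{straight}, \eqref{one} and H\"older's inequality:
\begin{align*}
I&\le\int\!\!\int_{G(\gamma)}k(\gamma)^{2/3}dt\,d\eta+c_5\,\frac e\omega\\
&\le(1-\delta)^{-2/3}(48e)^{1/3}(M+c_4)^{2/3}+c_1\big(\omega(M+c_4)+2e\big)+c_5\,\frac e\omega .
\end{align*}
Both $\omega M$ and $e/\omega$ are $O(M^{-1/2})$. Letting $M\to\infty$ and then $\delta\to0$, we obtain \eqref{goal}.
\end{proof}

For low dimensional structures the theorem takes the following form.

\begin{corollary}\label{c:man}
Let $p=\xi|p|$ be an optimal flux for $Q\in\cM_{0,1}$. Let $S\subset\Ocv$ be a $C^2$ submanifold with second fundamental form $\mathrm{II}$. Then $\xi$ is tangent to $S$ and $\kappa_p\ge|\mathrm{II}(\xi,\xi)|$ at $|p|$-a.e.\ point of $S$. Consequently
$$
\Big(\int_S|\mathrm{II}(\xi,\xi)|^{2/3}d|p|\Big)^3\le48\,\Theta(Q).
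$$
In particular, if $\Omega$ is convex and of class $C^2$, with all principal curvatures at least $\kappa_0>0$, then $|p|(\dO)^3\le48\,\Theta(Q)/\kappa_0^2$.
\end{corollary}

\begin{proof}
A Lipschitz curve is tangent to $S$ at almost every time which it spends in $S$. So the measures $q$ of Proposition \ref{p:straight} are tangent to $S$. They converge to $p$ in mass as $e\to0$, so $p$ is tangent to $S$ as well.

A unit normal field of class $C^1$ on a small piece of $S$ extends to an admissible field $n$. On that piece, $k_n=|n\cdot\mathrm{II}(\xi,\xi)|$ holds $|p|$-a.e. It remains to take countably many such fields whose values are dense in every unit normal sphere.
\end{proof}

Thus, if $\Theta(Q)=0$, then within $\Ocv$ no material lies on the curved part of a $C^2$ wire or on a hypersurface with definite second fundamental form. On any other $C^2$ sheet, heat flows in asymptotic directions. Example \ref{ex:sub} lists sources with $\Theta(Q)=0$.

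\begin{remark}
The restriction to $\Ocv$ cannot be dropped. A point source and a point sink on opposite sides of a round hole are joined by a wire which follows the boundary of the hole.
\end{remark}

\subsection{The measures which are optimal}

We now show that some quantitative assumption on $Q$ is needed for any statement of this kind. The second step below is a Baire category argument of the type used for differential inclusions, cf.\ \cite{Ki}.

\begin{theorem}\label{th:all}
Let $\mu\ne0$ be a finite positive measure on $\oO$ and let $\Lambda_0=\mu(\oO)$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\mu=\tr\hat C$ for an optimal conductor $\hat C$ of some nonzero source $Q\in\cM_{0,1}$;
\item[(b)] $T_\mu(x)\neq\{0\}$ for $\mu$-a.e.\ $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (a) holds, then by Propositions \ref{p:cond} and \ref{p:bcj} the unit vector $\xi$ lies in $T_\mu$ almost everywhere. Now assume (b).

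\emph{Step 1.} We claim that for every $u\in\Lip_1(\oO)$ there are $u_m\in X$ with $u_m\to u$ uniformly and $\nabla u_m\to\nabla_\mu u$ in $L^2(\mu)$. Otherwise we could separate $(u,\nabla_\mu u)$ from the convex set $\{(v,\nabla v):v\in X\}$ in $C(\oO)\times L^2(\mu;\R^N)$. There would be a measure $\nu$ and a field $\sigma\in L^2(\mu;\R^N)$ with
$$
\lb\nu,u\rb+\int\sigma\cdot\nabla_\mu u\,d\mu>\|\nu-\di(\sigma\mu)\|_1 .
$$
The right-hand side is finite, so $\nu\in\cM_0$. Let $z$ be a minimizer in \eqref{beck} for $\nu-\di(\sigma\mu)$, and let $\mu'=\mu+|z|$. Since $-\di(z-\sigma\mu)=\nu$, Proposition \ref{p:bcj} gives $\lb\nu,u\rb=\int\nabla_{\mu'}u\cdot d(z-\sigma\mu)$. As $\nabla_{\mu'}u=\nabla_\mu u$ $\mu$-a.e., the left-hand side above equals $\int\nabla_{\mu'}u\cdot dz\le\|z\|$. This is a contradiction.

\emph{Step 2.} The functional $\Phi(u)=\int|\nabla_\mu u|^2d\mu$ is lower semicontinuous on the complete metric space $\Lip_1(\oO)$. So it has a point of continuity $u$. Take $u_m$ from Step 1. Multiplying by $1-1/m$, we may assume $|\nabla u_m|<1$ on $\oO$. Choose a smooth $\chi$ with
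$$\tfrac14(1-|\nabla u_m|)\le\chi\le\tfrac12(1-|\nabla u_m|)\quad\text{on }\oO.$$
For sufficiently large $\lambda\ge m$, all the functions
$$
v=u_m+\lambda^{-1}\chi\sin(\lambda x_i+\alpha),\qquad 1\le i\le N,\quad \alpha\in[0,2\pi],
$$
belong to $X$. The mean of $|P_\mu\nabla v|^2$ over $\alpha$ is at least $|P_\mu\nabla u_m|^2+\frac12\chi^2|P_\mu e_i|^2$. Moreover $\sum_i|P_\mu e_i|^2=\dim T_\mu\ge1$. So one of these functions, say $v_m$, satisfies
$$
\Phi(v_m)\ge\Phi(u_m)+\frac1{32N}\int(1-|\nabla u_m|)^2d\mu .
$$
Both $u_m$ and $v_m$ converge uniformly to $u$. In the limit we obtain $|\nabla_\mu u|=1$ $\mu$-a.e.

Put $p=\nabla_\mu u\,\mu$ and $Q=-\di p$. Then $Q\in\cM_{0,1}$ and $\|Q\|_1\ge\lb Q,u\rb=\mu(\oO)=\|p\|$. So $p$ is optimal, and \eqref{Chat} gives (a).
\end{proof}

Condition (b) holds for the surface measure on any $C^1$ submanifold of positive dimension. It also holds for the product of an arbitrary measure with length on an interval. It is preserved by countable sums of finite total mass and by passing to absolutely continuous measures. So multijunction measures form only a small part of the class of optimal ones.

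\subsection{Coatings in the plane and the trace space}

In this subsection $\Omega\subset\R^2$ is strictly convex. For a compact set $F\subset\dO$ with at least three points, let $K_F$ be the interior of its convex hull. The part of $\partial K_F$ inside $\Omega$ consists of the chords over the gaps of $F$. Thus
\begin{equation}\label{hull}
K_F^\partial=F,\qquad P(K_F)=\sum_{\text{gaps }(a,b)}|a-b|,\qquad Q_{\one_F}=\sum_{\text{gaps }(a,b)}(\delta_a-\delta_b).
\end{equation}
The last series converges in $\cM_{0,1}$. We first show that hulls of stable sets act as barriers.

\begin{proposition}\label{p:barrier}
Let $F$ be stable and let $F\subset A\subset\dO$ up to a null set. Then $\cJ_A(E\cup K_F)\le\cJ_A(E)$ for every set $E\subset\Omega$ of finite perimeter.
\end{proposition}

\begin{proof}
Two gaps of $F$ cannot share an endpoint, for then \eqref{stable} with $m=2$ would contradict the strict triangle inequality. Take gaps $(a_1,b_1),\dots,(a_m,b_m)$ in cyclic order. By Kantorovich duality, the norm of $\sum_i(\delta_{a_i}-\delta_{b_i})$ is the minimum of $\sum_i|b_i-a_{\pi(i)}|$ over permutations $\pi$.

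For a minimizing $\pi$ the chords $[b_i,a_{\pi(i)}]$ are disjoint, because exchanging the ends of two crossing chords lowers the sum. They cut $\Omega$ into convex regions. Walk counterclockwise around the region adjacent to the gap $(a_i,b_i)$. This gap is followed by the chord $[b_i,a_{\pi(i)}]$, and then by the gap $(a_{\pi(i)},b_{\pi(i)})$. Hence every cycle of $\pi$ visits its gaps in cyclic order. Adding the inequalities \eqref{stable} over the cycles, we see that the identity permutation is also minimizing.

Exhausting all the gaps and using \eqref{hull}, we get $\|Q_{\one_F}\|_1=P(K_F)$. By Proposition \ref{p:plane}, $K_F$ minimizes $\cJ_F$. In particular
$$
P(K_F)\le\cJ_F(E\cap K_F)=P(E\cap K_F)+|F\setminus E^\partial| .
$$
By \eqref{submod}, $P(E\cup K_F)\le P(E)+|F\setminus E^\partial|$. Finally, $|A\triangle(E^\partial\cup F)|=|A\triangle E^\partial|-|F\setminus E^\partial|$.
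\end{proof}

\begin{theorem}\label{th:trace}
Let $\Omega\subset\R^2$ be a bounded strictly convex domain and let $f\in L^1(\dO)$. The following are equivalent:
\begin{enumerate}
\item[(a)] some optimal flux for $Q_f$ has no mass on $\dO$;
\item[(b)] the least gradient problem \eqref{LG} has a solution;
\item[(c)] for every $t\in\R$, each of the sets $\{f>t\}$ and $\{f<t\}$ coincides, up to a null set, with a union of at most countably many stable sets.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition \ref{p:plane}, both (a) and (b) say that some minimizer of $\cJ_f$ has trace $f$.

\emph{Necessity of (c).} Let $v$ be such a minimizer. We may replace $f$ by $-f$, and $\{f>t\}=\bigcup_j\{f>t_j\}$ whenever $t_j\downarrow t$. So it suffices to treat $A=\{f>t\}$ for a.e.\ $t$. By Proposition \ref{p:plane} we may assume that $E=\{v>t\}$ minimizes $\cJ_A$, that $E^\partial=A$, and that
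$$P(E)=\int_A\partial_\tau u\,d\cH^1\qquad\text{for some }u\in\Lip_1(\oO).$$

The set $E$ minimizes perimeter locally in $\Omega$. By the regularity of planar minimal boundaries \cite{Gi}, we may take $E$ open, with $\partial E\cap\Omega$ a locally finite union of disjoint open chords of total length $P(E)$. Each chord has $E$ on exactly one side.

Every component of $E$ is therefore convex, and its boundary in $\Omega$ consists of whole chords. So it equals $K_{F_j}$, where $F_j$ is the intersection of its closure with $\dO$. Each chord bounds exactly one component, so $P(E)=\sum_jP(K_{F_j})$. Hence $\sum_j\one_{K_{F_j}}$ converges to $\one_E$ in $BV(\Omega)$. Taking traces, we get $\one_A=\sum_j\one_{F_j}$ a.e. Now \eqref{hull} gives
$$
P(E)=\sum_j\int_{F_j}\partial_\tau u\,d\cH^1=\sum_j\sum_{\text{gaps of }F_j}\big(u(a)-u(b)\big)\le\sum_j\sum_{\text{gaps of }F_j}|a-b|=P(E).
$$
So $u(a)-u(b)=|a-b|$ on every gap of every $F_j$. For gaps of $F_j$ in cyclic order we conclude that
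$$
\sum_i|a_i-b_i|=\sum_i\big(u(a_{i+1})-u(b_i)\big)\le\sum_i|b_i-a_{i+1}| .
$$
Thus every $F_j$ of positive length is stable, and (c) follows.

\emph{Sufficiency of (c).} Suppose that $F$ is stable and $f>t$ a.e.\ on $F$. The \emph{raising} associated with $(F,t)$ replaces a function $v$ by $\max(v,t)$ on $K_F$ and leaves it unchanged elsewhere. It replaces $\{v>t'\}$ by $\{v>t'\}\cup K_F$ for $t'<t$, and it does not change the other superlevel sets. By \eqref{coarea} and Proposition \ref{p:barrier}, it maps minimizers of $\cJ_f$ to minimizers. If instead $f<t$ a.e.\ on $F$, then by symmetry the same is true of the \emph{lowering}, which replaces $v$ by $\min(v,t)$ on $K_F$.

For each rational $t$, cover $\{f>t\}$ and $\{f<t\}$ as in (c). This gives a finite or countable list of raisings and lowerings $O_1,O_2,\dots$, associated with pairs $(F_j,t_j)$. Traces are not continuous under $L^1$ convergence, so the order of the operations matters. We give priority to the early ones. Fix a minimizer $v$ and put
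$$
v_m=O_1O_2\cdots O_m\,v .
$$
These functions are minimizers, so a subsequence converges in $L^1$ to a minimizer $w$. If the list is finite, we let $w$ be the last $v_m$.

Let $O_j$ be a raising, and define
$$
U_j=K_{F_j}\setminus\bigcup\{K_{F_i}:\ i<j,\ O_i\text{ is a lowering},\ t_i<t_j\}.
$$
After $O_j$ has been applied, the function is at least $t_j$ on $K_{F_j}$. None of $O_{j-1},\dots,O_1$ destroys this inequality on $U_j$. Hence $v_m\ge t_j$ on $U_j$ for all $m\ge j$, and $w\ge t_j$ a.e.\ on $U_j$.

The union in the definition of $U_j$ is finite. For each of its members, $F_i\cap F_j$ is null, since $f<t_i$ a.e.\ on $F_i$ and $f>t_j$ a.e.\ on $F_j$. Therefore $U_j^\partial=F_j$, and $w^\partial\ge t_j$ a.e.\ on $F_j$.

We have shown that $w^\partial\ge t$ a.e.\ on $\{f>t\}$ for every rational $t$. Thus $w^\partial\ge f$. The lowerings give $w^\partial\le f$ in the same way.
\end{proof}

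\begin{remark}
Closed arcs are stable, so (c) holds if $f$ is continuous at almost every point. This recovers the planar isotropic case of \cite{G2}. Condition (c) also shows that the trace space is closed under uniform limits. Indeed, if $\|f_j-f\|_\infty\le\varepsilon_j\to0$, then $\{f>t\}=\bigcup_j\{f_j>t+\varepsilon_j\}$ up to a null set.
\end{remark}

For $C^2$ domains with positive curvature and $f\in W^{2/3,1}(\dO)$, the absence of a coating follows from Corollary \ref{c:man} and Example \ref{ex:sub}. In the plane, level sets allow us to treat the whole Sobolev scale.

\begin{theorem}\label{th:sob}
Let $\Omega\subset\R^2$ be a bounded convex domain of class $C^2$ with positive curvature. Let $0<s<1$ and $1\le r<\infty$.
\begin{enumerate}
\item If $sr\ge2/3$ and $f\in W^{s,r}(\dO)$, then every minimizer of $\cJ_f$ has trace $f$. Hence \eqref{LG} is solvable, and no optimal flux for $Q_f$ has mass on $\dO$.
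\item If $sr<2/3$, there is a characteristic function $f\in W^{s,r}(\dO)$ for which \eqref{LG} has no solution.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 2 is shown in Example \ref{ex:coat}. In part 1 we may lower $s$ and assume $sr=2/3$.

\emph{Step 1. On most arcs, $f$ is nearly constant outside a set of cubic size.} Divide $\dO$ dyadically into $2^k$ equal arcs, and let $f_k$ be the function equal on each arc to the mean of $f$. By Jensen's inequality,
$$
\|f-f_k\|_r^r\le C\,2^{-2k/3}\iint_{|x-y|\le2^{-k}|\dO|}\frac{|f(x)-f(y)|^r}{|x-y|^{5/3}}=o(2^{-2k/3}).
$$
Fix $\delta,\varepsilon>0$. Call an arc $I$ of generation $m$ \emph{good} if
$$
|\{x\in I:\ |f-f_m|>2\delta\}|\le\varepsilon|I|^3 .
$$
We claim that only $o(2^m)$ arcs of generation $m$ are not good.

The function $f_{k+1}-f_k$ is constant on arcs of generation $k+1$, and its $L^r$ norm is at most $\|f-f_k\|_r$. So by Minkowski's inequality, summing over the arcs of generation $m$,
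$$
\Big(\sum_I\sup_I|f_{3m}-f_m|^r\Big)^{1/r}\le C\sum_{k=m}^{3m-1}2^{k/r}\|f-f_k\|_r=o(2^{m/r}).
$$
Hence $\sup_I|f_{3m}-f_m|\le\delta$ for all but $o(2^m)$ arcs. Next, the set $\{|f-f_{3m}|>\delta\}$ has length $o(2^{-2m})$. So it meets all but $o(2^m)$ arcs $I$ in length at most $\varepsilon|I|^3$. This proves the claim.

\emph{Step 2. Comparison with a chord.} Suppose that a minimizer $v$ has $v^\partial\ne f$. By symmetry we may assume $v^\partial<f$ on a set of positive length. By Fubini's theorem and Proposition \ref{p:plane}, we can choose $\delta>0$ and $t$ with the following properties. The set $W=\{v^\partial<t,\ f>t+4\delta\}$ has positive length. The set $E=\{v>t\}$ minimizes $\cJ_A$, where $A=\{f>t\}$. Finally, $E^\partial=\{v^\partial>t\}$.

Let $\varepsilon>0$ be small. By the Lebesgue density theorem, for all large $m$ a fixed positive proportion of the arcs of generation $m$ satisfy $|I\setminus W|\le\varepsilon|I|$. By Step 1, one such arc $I$ is good. Then $|f-f_m|\le2\delta$ at some point of $I\cap W$, so $f_m>t+2\delta$ on $I$. Consequently
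\begin{equation}\label{arc}
|I\setminus A|\le\varepsilon|I|^3,\qquad|E^\partial\cap I|\le\varepsilon|I| .
\end{equation}

Let $K=K_{\overline I}$ be the region between $I$ and its chord. For $U\subset\Omega$ put
$$\Psi(U)=\cJ_A(U)-|A|=P(U)-|U^\partial|+2|U^\partial\setminus A|.$$
By \eqref{submod}, $\Psi(E\cap K)+\Psi(E\cup K)\le\Psi(E)+\Psi(K)$. Since $E$ is a minimizer, we get $\Psi(E\cap K)\le\Psi(K)$.

The curvature is positive, so the chord of $I$ has length at most $|I|-c_0|I|^3$, with $c_0=c_0(\Omega)>0$. By \eqref{arc},
$$\Psi(K)\le-(c_0-2\varepsilon)|I|^3 .$$
Let $\bar n$ be the outer normal of $\Omega$, and let $\bar n_0$ be its value at some point of $I$. The Gauss--Green formula for the constant field $\bar n_0$ on $E\cap K$ gives
$$
P(E\cap K)\ge\int_{E^\partial\cap I}\bar n\cdot\bar n_0\,d\cH^1\ge(1-C_0|I|^2)\,|E^\partial\cap I|,\qquad C_0=C_0(\Omega).
$$
By \eqref{arc} again, $\Psi(E\cap K)\ge-C_0\varepsilon|I|^3$. Thus $c_0\le(C_0+2)\varepsilon$, which is false for small $\varepsilon$.
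\end{proof}

\section{Examples}\label{s:ex}

We first list sources with $\Theta(Q)=0$. We then construct the extremal sources for Theorem \ref{th:curv} and place them on the boundary. The last example illustrates stable sets.

\begin{example}\label{ex:sub}
We have $\Theta(Q)=0$ in each of the following cases:
\begin{enumerate}
\item $Q=\sum_i(\delta_{a_i}-\delta_{b_i})$ with $d_\Omega(a_i,b_i)=o(i^{-3})$;
\item $\Omega$ is of class $C^2$ and
$$Q=\nu-\di(V\,dx\LC\Omega)-\di(G\,\cH^{N-1}\LC\dO),$$
where $\nu\in\cM_0$, $V\in W^{2/3,1}(\Omega;\R^N)$, and $G\in W^{2/3,1}(\dO;\R^N)$ is tangent to $\dO$.
\end{enumerate}
\end{example}

\begin{proof}
In the first case, $e_Q(M)\le\sum_{i>M}d_\Omega(a_i,b_i)=o(M^{-2})$ for integer $M$.

In the second case we use that $W^{2/3,1}$ is the real interpolation space $(L^1,W^{1,1})_{2/3,1}$. So there are fields $V_h$ with
$$\|V-V_h\|_{L^1}+h\|V_h\|_{W^{1,1}}=o(h^{2/3})\qquad\text{as }h\to0.$$
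The same holds for $G$, and after a projection $G_h$ is tangent. Replacing $V,G$ by $V_h,G_h$ turns $Q$ into a measure of mass $o(h^{-1/3})$, at distance $o(h^{2/3})$ from $Q$. Now take $M=h^{-1/3}$.
\end{proof}

The next construction adapts the Cantor set of \cite{ST} to an arbitrary curve, with gaps of nearly critical size. Borderline sets on the circle were used in \cite{Kl,G3}.

\begin{example}\label{ex:wire}
Let $\gamma$ be a $C^2$ curve in $\Ocv$ whose curvature is nonzero at some point, and let $\delta>0$. There is a compact set $A$ of parameters, with $|A|>0$, such that $p=\dot\gamma\,\cH^1\LC\gamma(A)$ is the unique optimal flux for $Q=-\di p\in\cM_{0,1}$, and
$$
48\,\Theta(Q)\le(1+\delta)\Big(\int\kappa_p^{2/3}d|p|\Big)^3 .
$$
Moreover, $\one_A\in W^{s,r}(\R)$ whenever $sr<2/3$.
\end{example}

\begin{proof}
Choose numbers $0<\kappa_1<\kappa_2$, enclosing the curvature at the given point, and $c>0$, such that
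$$\kappa_2^2<48c\le(1+\delta)\kappa_1^2.$$
Then choose $\lambda\in(0,1)$ with $(1+\lambda)c>\kappa_2^2/24$. Restrict $\gamma$ to an interval, which we call $[0,L]$, on which the curvature lies in $[\kappa_1,\kappa_2]$. We take $L$ so small that $3cL^2<1$, that $\kappa_2^2L^2/24<1-\lambda$, and that one coordinate, say $x_1$, is injective on $\Gamma=\gamma([0,L])$. Projecting on the tangent at the midpoint of $[a,b]$, we get
\begin{equation}\label{chord}
|\gamma(b)-\gamma(a)|\ge\ell-\frac{\kappa_2^2}{24}\ell^3,\qquad\ell=b-a .
\end{equation}

\emph{The set.} The function $\psi(\ell)=\ell-c\ell^3$ is increasing and strictly concave on $[0,L]$. Define $\ell_k$ by $\psi(\ell_k)=2^{-k}\psi(L)$. Then $g_k=\ell_k-2\ell_{k+1}$ is positive. Starting from $[0,L]$, remove from each interval of generation $k$ its central open part of length $g_k$. Let $A$ be the resulting Cantor set. An interval of generation $k$ has length $\ell_k$, and it meets $A$ in measure $\lim_j2^j\ell_{k+j}=\psi(\ell_k)$. We claim that
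\begin{equation}\label{cantor}
|A\cap[a,b]|\le\psi(b-a)\qquad\text{for }0\le a<b\le L .
\end{equation}
By approximation we may assume that $[a,b]$ is the convex hull of consecutive intervals of one generation. We use induction on their number. For one interval there is equality. Otherwise, let $k$ be the generation of the smallest interval of the construction containing $[a,b]$. Then $[a,b]$ consists of a gap of length $g_k$ and two intervals of the same kind as $[a,b]$, of lengths $x,y\le\ell_{k+1}$. By concavity, $\psi(x+y+g_k)-\psi(x)-\psi(y)$ is nonincreasing in $x$ and in $y$. It vanishes at $x=y=\ell_{k+1}$. So it is nonnegative, and \eqref{cantor} follows.

\emph{The roughness.} Let $\nu_k=\sum(\delta_{\gamma(b)}-\delta_{\gamma(a)})$, where the sum runs over the intervals $[a,b]$ of generation $k$. Then $\nu_k^+(\oO)=2^k$ and $\|Q-\nu_k\|_1\le2^kc\ell_k^3$. Since $2^k\ell_k\to|A|$, we get $Q\in\cM_{0,1}$ and $\Theta(Q)\le c|A|^3$. As $\kappa_p\ge\kappa_1$, the asserted inequality follows from the choice of $c$.

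\emph{Optimality and uniqueness.} Define $u$ on $\Gamma$ by $u(\gamma(t))=(1+\lambda)|A\cap[0,t]|-\lambda t$. By \eqref{cantor},
$$
-\lambda\ell\le u(\gamma(b))-u(\gamma(a))\le\ell-(1+\lambda)c\ell^3,\qquad\ell=b-a .
$$
Together with \eqref{chord}, this gives $|u(x)-u(y)|<|x-y|$ for distinct $x,y\in\Gamma$. For $x_0\notin\Gamma$, compactness yields
$$\max_{x\in\Gamma}\big(u(x)-|x-x_0|\big)<\min_{y\in\Gamma}\big(u(y)+|y-x_0|\big).$$
So $u$ has a $1$-Lipschitz extension to $\R^N$ which is constant near $x_0$. We have $(u\circ\gamma)'=1$ a.e.\ on $A$, so $\lb Q,u\rb=|A|=\|p\|$.

Let $p'$ be any flux for $Q$. Testing with mollifications of the extension, we see that $p'$ has mass at least $|A|$ outside some neighbourhood of $x_0$. Hence $p$ is optimal, and every optimal $p'$ is supported in $\Gamma$. The measure $z=p'-p$ is then divergence free and supported in $\Gamma$. Test functions $\varphi(x_1)$ give $z_1=0$. After that, test functions $\varphi(x_1)x_j$ give $z_j=0$.

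\emph{Regularity.} We have $g_k\le c\ell_k^3\le cL^38^{-k}$. So for $0<h<1$
$$
\int_\R|\one_A(t+h)-\one_A(t)|^r\,dt\le2h+2\sum_k2^k\min(h,g_k)\le Ch^{2/3}.
$$
This is integrable against $h^{-1-sr}dh$ near $0$ when $sr<2/3$.
\end{proof}

\begin{example}\label{ex:coat}
\begin{enumerate}
\item Let $\Omega$ be as in Theorem \ref{th:sob}. There is a characteristic function $f$, belonging to $W^{s,r}(\dO)$ whenever $sr<2/3$, such that the unique optimal flux for $Q_f$ is nonzero and lies on $\dO$. In particular \eqref{LG} has no solution.
\item Let $\Omega$ be the unit ball of $\R^N$, $N\ge3$. There is a tangent field $G$, belonging to $W^{s,1}(\dO;\R^N)$ for all $s<2/3$, such that $Q=-\di(G\,\cH^{N-1}\LC\dO)$ is nonzero and every optimal conductor for $Q$ lies on $\dO$.
\end{enumerate}
\end{example}

\begin{proof}
For part 1, apply Example \ref{ex:wire} to a counterclockwise arc of $\dO$, take $f=\one_{\gamma(A)}$, and use Proposition \ref{p:plane}.

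For part 2, apply the construction to an arc $\Gamma$ of the unit circle in the half-plane $\{y_1>0\}$. Let $\Pi(x',x_N)=(|x'|,x_N)$. On the set $\Pi^{-1}(\gamma(A))$ let $G$ be the unit vector along the meridians, oriented like $\gamma$, and let $G=0$ elsewhere. This field has the stated regularity, because $\one_A$ does.

The map $\Pi$ is $1$-Lipschitz. For $x_0\in\Omega$, extend the function $u$ of Example \ref{ex:wire} so that it is constant near $\Pi(x_0)$. Then $u\circ\Pi$ is $1$-Lipschitz and constant near $x_0$, and $\lb Q,u\circ\Pi\rb=\int|G|\,d\cH^{N-1}$. As before, this number equals $\|Q\|_1$, and every optimal flux vanishes near $x_0$.
\end{proof}

\begin{example}\label{ex:stable}
Let $\Omega$ be the unit disc.
\begin{enumerate}
\item The union of two opposite closed arcs, each of angle $\alpha\in(0,\pi)$, is stable if and only if $\alpha\ge\pi/2$.
\item There exist nowhere dense stable sets.
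\end{enumerate}
\end{example}

\begin{proof}
In part 1, condition \eqref{stable} reads $\cos(\alpha/2)\le\sin(\alpha/2)$.

For part 2, let $A\subset\dO$ be a Cantor set of positive length whose $2^k$ gaps of generation $k$ have length at most $16^{-k}$. The last computation in Example \ref{ex:wire}, now with $h^{3/4}$ in place of $h^{2/3}$, gives $\one_A\in W^{2/3,1}(\dO)$. By Theorems \ref{th:sob} and \ref{th:trace}, $A$ is a countable union of stable sets up to a null set. None of these sets contains an arc.
\end{proof}

For $\alpha=\pi/2$, the two arcs form a stable set and so do the two complementary closed arcs. The two hulls overlap in the central square of Brothers' benchmark. Such overlaps are the reason for the priority rule in the proof of Theorem \ref{th:trace}.

\end{document}
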